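# When Averaging Shards Beats Pooling Them: Error Exponents for Random Cascades and the Multifractal Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scaling exponent of a sharded record can be estimated by pooling the moments and fitting one log-log slope, or by fitting a slope on each shard and averaging. Averaging is biased and is usually treated as a substitute for pooling. We ask which method is more accurate, and how many shards one should want. We study dyadic random cascades and the log-normal multifractal random walk, with integral scale equal to the record length $N$. The shards are equal, the scales are fixed and dyadic, the front-end acts on blocks and is nondegenerate and square-integrable, and the moment order is nonzero and subcritical. Errors are measured from the slope of the true log-moments. First, we prove that pooling has error $N^{-\rho+o(1)}$ in probability, while the average of $N^{\kappa_*}$ shards has error $N^{-\kappa_*+o(1)}$, with explicit exponents $\rho<\kappa_*<2\rho$. Averaging therefore wins by a power of $N$. Second, we find the exact error exponent for fewer shards and an upper bound on the error for more. For cascades, under either of two conditions that prevent cancellation of the bias, this bound is sharp and $\kappa_*$ is optimal. Third, a rule without tuning parameters selects the number of shards from the data and attains the exponent $\kappa_*$.**

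***Index Terms*—Multifractal analysis, scaling exponents, shard averaging, random cascades, multifractal random walk, inverse participation ratio.**

## I. Introduction

Multifractal analysis estimates a scaling function $\zeta(q)$ by regressing the logarithm of a $q$-th order moment on the logarithm of the scale. Pratiher [1] considered records stored as $K$ shards and showed how a network can reproduce the single-machine, or *pooled*, estimate exactly. The motivation is that the average of the shard estimates is biased. When the variance of a mean moment is inversely proportional to the number of terms, averaging multiplies the leading bias by $K$ [1, Prop. 2].

The experiments in [1] also contain an observation that this theory does not explain. On multifractal signals, the shard average is often several times *more* accurate than the pooled estimate, and it is best at an intermediate $K$. This is reported there as a variance reduction at extreme orders.

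This paper asks whether the advantage survives as $N\to\infty$, and which $K$ makes it largest. We work with the two multifractal model classes of [1], with fixed dyadic scales, equal shards, and the moment and nondegeneracy conditions of Section III. In this setting the advantage is polynomial in $N$ at every nonzero subcritical order. The argument has three steps.

*One quantity controls bias and variance.* Let $\Lambda_i$ be the sum of the squared shares that the blocks of shard $i$ contribute to its moment, and let $\Lambda=\sum_i\Lambda_i$. Up to subpolynomial factors, the shard average has fluctuations of size $\sqrt\Lambda/K$ and bias at most $\Lambda/K$.

*Multifractality favors splitting.* For equal shares, $\Lambda$ grows like $K^2$, and splitting leaves the fluctuations unchanged. Pooling a multifractal record, however, gives most of the weight to a few shards, although all shards are equally informative about the slope. Strict concavity of $\zeta$ makes $\sqrt\Lambda$ grow more slowly than $K$.

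*The balance point is observable.* The two error terms meet at $\Lambda\approx1$, where the error is about $1/K$. An empirical version of $\Lambda$ locates this point.

*Contributions.* (i) We bound the mean absolute error for every dyadic $K$. (ii) We prove matching lower bounds in probability up to the balance point, including $K=1$. For cascades with noncancelling bias we also prove them beyond it. (iii) We deduce that shard averaging is polynomially more accurate than pooling. (iv) We give a data-driven choice of $K$ that achieves the improved exponent.

*Organization.* Section II reviews related work, and Section III defines the models. Section IV gives the error exponents, and Section V the selection rule. Section VI treats examples, and Section VII concludes. Proofs are in the Appendix.

*Notation.* Limits are taken as $N\to\infty$. Constants $c,C>0$ depend on the model, the front-end and fixed exponents, but not on $N$ or $K$. "Whp" means with probability tending to one. We write $X=N^{a+o_P(1)}$ if $\ln X/\ln N\to a$ in probability.

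## II. Related Work

*Pooled estimators.* Ossiander and Waymire [2] proved consistency for cascades at subcritical $q$, and a central limit theorem when $2q$ is also subcritical. Ludeña and Soulier [3] obtained polynomial rates for ratio estimators, including for the multifractal random walk. Iksanov, Kolesko and Meiners [4] determined the fluctuations of additive martingales throughout the subcritical range. Our pooled exponent $\rho$ is the one that appears in these works. To our knowledge, it is the best exponent previously established for a partition-function slope on one cascade record. Bacry, Gloter, Hoffmann and Muzy [5] pool many independent cascades. Lemma 2 adapts their counting and grouping arguments to weights that are normalized within each shard.

*Participation ratios.* The exponent $\gamma$ below is the decay exponent of a mean inverse participation ratio. Its "pre-freezing" transition was described by Fyodorov [6] and proved for log-correlated Gaussian fields by Wong [7]. Chataignier and Pain [8] obtained precise asymptotics for the related overlap of branching Brownian motion. We do not claim $\gamma$ or $\rho$ as new. The new elements are the error exponent as a function of the layout, the strict gain over pooling, and the selection rule.

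*Other averages.* Averaging logarithms of partition functions over an ensemble is called quenched averaging [9, Sec. 2.1.5]. We know of no earlier rate analysis for quenched averaging over the pieces of one record. Multiplier methods [10] and parametric log-moment methods [11] use different statistics, and we make no claim of superiority over them.

## III. Signals, Front-Ends and Estimators

### A. Signals

Fix scales $s_1<\dots<s_J=S$ that are powers of two, with $J\ge2$. The record has $N=2^nS$ samples, grouped into blocks $v=0,\dots,2^n-1$ of length $S$.

*Cascade.* Each node of the dyadic tree over the blocks passes a pair of multipliers to its two children. The pairs are i.i.d., but the two entries of a pair may be dependent. Both have the law of a nonconstant $W>0$ with $\mathbb EW^p<\infty$ for all real $p$. On block $v$ the signal is $\Pi_vY_v$, where $\Pi_v$ is the product of the multipliers leading to $v$. The $Y_v$ are i.i.d. copies of a vector $Y\in\mathbb R^S$, independent of the multipliers. The scaling function is $\zeta(q)=-\log_2\mathbb EW^q$.

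Taking $Y$ to be the last $\log_2S$ levels gives a discrete cascade, such as the binomial cascade of [1]. Taking $Y$ to be the cell masses of a limit measure gives Mandelbrot's cascade.

*Multifractal random walk (MRW)* [12]. The signal is $x[u]=e^{\omega[u]}Y[u]$. Here $Y[\cdot]$ is standard Gaussian white noise, and $\omega$ is an independent stationary Gaussian sequence with

$$\operatorname{Cov}(\omega[u],\omega[u'])=\lambda^2\ln\frac{N}{|u-u'|+1},\qquad\lambda>0.$$

The scaling function is $\zeta(q)=(\frac12+\lambda^2)q-\frac12\lambda^2q^2$. In this model $Y_v$ denotes the noise on block $v$, and $Y$ a standard Gaussian vector in $\mathbb R^S$.

### B. Front-Ends

Fix $q\neq0$. Let $X_{vj}=F_j(x|_v)$ be the sum of the $S/s_j$ order-$q$ terms at scale $s_j$ in block $v$. Put $\xi_j=F_j(Y)/\mathbb EF_j(Y)$. The least-squares slope weights $a_j$ are proportional to the centered log-scales, with $\sum_ja_j=0$ and $\sum_ja_j\log_2s_j=1$.

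**Assumption 1** (Block front-end)**.** *The functions $F_j$ are nonnegative, and $F_j(cy)=c^qF_j(y)$ for $c>0$. Both $F_j(Y)$ and $\ln F_j(Y)$ are square-integrable. For the cascade, $\sum_ja_j\xi_j$ is not almost surely constant. For the MRW, the covariance matrix of $(\xi_1,\dots,\xi_J)$ is nonsingular.*

Box sums and multifractal detrended fluctuation analysis (MFDFA) [13] of order $m\ge1$ have this block form. For the MRW, MFDFA satisfies the whole assumption if $s_1\ge2m+2$ and $q>-(s_1-m-1)/2$ (Appendix I).

**Assumption 2** (Subcritical order)**.** $1+q\zeta'(q)-\zeta(q)>0$.

This says that the multifractal spectrum is positive at order $q$. Both assumptions are in force from now on.

### C. Estimators

Split the record into $K=2^{n-d}$ consecutive shards $I_i$ of $L=2^d$ blocks each. With $M_{ij}=\sum_{v\in I_i}X_{vj}$, define

$$\hat\zeta_K=\frac1K\sum_{i=1}^K\sum_ja_j\log_2\frac{M_{ij}}{LS/s_j},\qquad \zeta_\Phi=\sum_ja_j\log_2\frac{\mathbb EX_{vj}}{S/s_j}.$$

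Thus $\hat\zeta_1$ is the pooled estimate, and $\hat\zeta_K$ is the shard average. The target $\zeta_\Phi$ is the slope of the true log-moments, and it does not depend on $N$ or $K$. It equals $\zeta(q)$ when the mean moments follow the power law exactly, as assumed in [1, Prop. 2]. Otherwise it contains a finite-scale offset that is common to all layouts.

## IV. Error Exponents

### A. The Exponent of a Layout

Define

$$\varphi(t)=\zeta(tq)-t\zeta(q)+t-1,$$

so that Assumption 2 reads $\varphi'(1)>0$. Let

$$\gamma=\max_{1\le t\le2}\varphi(t),\qquad \rho=\max_{1\le t\le2}\frac{\varphi(t)}t,\qquad \kappa_*=\frac\gamma{1+\gamma},$$

and

$$r(\kappa)=\begin{cases}\displaystyle\max_{1\le t\le2}\frac{\kappa(t-1)+(1-\kappa)\varphi(t)}{t},&0\le\kappa\le\kappa_*,\\[2mm](1-\kappa)\gamma,&\kappa_*\le\kappa\le1.\end{cases}\tag{1}$$

**Proposition 1** (Shape of $r$)**.** *The function $r$ increases strictly from $r(0)=\rho$ to $r(\kappa_*)=\kappa_*$, and then decreases strictly. Moreover, $0<\rho<\kappa_*<2\rho$, and $r(\kappa)>\rho$ exactly when $0<\kappa<1-\rho/\gamma$.*

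### B. Upper and Lower Bounds

**Theorem 1** (Upper bound)**.** *Fix $t\in[1,2]$ and put $\Gamma_t=KL^{-\varphi(t)}$. In both models, uniformly in $K$,*

$$\mathbb E|\hat\zeta_K-\zeta_\Phi|\le N^{o(1)}\,\frac{\Gamma_t^{1/t}+\Gamma_t}{K}.\tag{2}$$

*In particular, if $K=N^{\kappa+o(1)}$, then $\mathbb E|\hat\zeta_K-\zeta_\Phi|\le N^{-r(\kappa)+o(1)}$.*

Beyond $\kappa_*$ the bound describes the bias, which can cancel across scales. For cascades, either of the following conditions excludes this.

- **(B1)** $\varphi'(2)>0$ and $\sum_ja_j\operatorname{Var}\xi_j\ne0$.
- **(B2)** $\mathbb E[\xi_j\mid\xi_{j+1},\dots,\xi_J]=\xi_{j+1}$ for all $j<J$.

The sum in (B1) is the analogue of the bias constant in [1, Prop. 2]. Condition (B2) holds for box sums of a conservative cascade, in which the two multipliers add up to one.

**Theorem 2** (Exact exponent)**.** *Let $K=N^{\kappa+o(1)}$. Then*

$$|\hat\zeta_K-\zeta_\Phi|=N^{-r(\kappa)+o_P(1)}$$

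*in each of the following cases:*

*(a) $0\le\kappa\le\kappa_*$, for the cascade and for the MRW;*

*(b) $\kappa_*<\kappa<1$, for a cascade satisfying (B1) or (B2).*

Combining these results with Proposition 1 and Markov's inequality answers our question.

**Corollary 1** (Averaging beats pooling)**.** *In both models, if $K=N^{\kappa+o(1)}$ with $0<\kappa<1-\rho/\gamma$, then for every $\varepsilon>0$, whp*

$$|\hat\zeta_K-\zeta_\Phi|\le N^{-(r(\kappa)-\rho)+\varepsilon}\,|\hat\zeta_1-\zeta_\Phi|,\qquad\text{where } r(\kappa)-\rho>0.$$

*At $\kappa=\kappa_*$ the error is $K^{-1}N^{o_P(1)}$. For a cascade satisfying (B1) or (B2), $\kappa_*$ is the unique best exponent in $[0,1)$.*

*Remark 1* (Source of the gain). We have $\kappa_*=\max_t\varphi(t)/(1+\varphi(t))$ and $\rho=\max_t\varphi(t)/t$. The gain thus comes from $1+\varphi(t)<t$ for $t>1$. This is the inequality $\zeta(tq)<t\zeta(q)$, which expresses multifractality. For a linear $\zeta$, formula (1) would give $r=1/2$ on $[0,1/2]$ and no gain.

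*Remark 2* (Relation to [1]). In case (b) the error scales as $(K/N)^\gamma$ with $\gamma<1$, rather than as $K/N$. This does not contradict [1, Prop. 2], whose variance hypothesis fails for these signals.

## V. Choosing the Number of Shards

The exponent $\kappa_*$ depends on the unknown $\zeta$, but it need not be estimated. Define

$$\hat\Lambda_K=\sum_{i=1}^K\sum_{v\in I_i}\Big(\frac{X_{v1}}{M_{i1}}\Big)^2,\qquad \hat K=\max\{K\text{ dyadic}:\hat\Lambda_K\le1\}.$$

Splitting a shard increases every share, so $\hat\Lambda_K$ is nondecreasing in $K$. Also $\hat\Lambda_1\le1$, so $\hat K$ is well defined. The rule is to keep halving the shards for as long as their participation ratios sum to at most one. Each candidate $K$ requires one number per shard.

**Theorem 3** (Adaptation)**.** *In both models, $\hat K=N^{\kappa_*+o_P(1)}$. For every $\varepsilon>0$, whp $|\hat\zeta_{\hat K}-\zeta_\Phi|\le N^{-\kappa_*+\varepsilon}$.*

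## VI. Examples

*MRW.* Put $\mu=\lambda|q|/\sqrt2$. Then $\varphi(t)=(t-1)(1-\mu^2t)$, and Assumption 2 means $\mu<1$. The exponents are

$$\rho=\begin{cases}\frac12-\mu^2,&\mu\le\frac12,\\(1-\mu)^2,&\mu\ge\frac12,\end{cases}\qquad \kappa_*=\begin{cases}\dfrac{1-2\mu^2}{2-2\mu^2},&\mu^2\le\frac13,\\[2mm]\Big(\dfrac{1-\mu^2}{1+\mu^2}\Big)^2,&\mu^2\ge\frac13.\end{cases}$$

*Binomial cascade.* For multipliers $w$ and $1-w$ in random order, with $w\ne1/2$, put $p=w^q/(w^q+(1-w)^q)$. Then $\varphi(t)=-\log_2(p^t+(1-p)^t)$. Every order is subcritical, $\varphi'(2)>0$, $\gamma=\varphi(2)$ and $\rho=\gamma/2$. Since $Y$ takes finitely many values, Assumption 1 and (B1) are finite checks on the front-end.

**Table I: Exponents for the Model Parameters of [1]**

| Model | $q$ | pooled, $\rho$ | averaged, $\kappa_*$ |
|---|---|---|---|
| MRW, $\lambda^2=0.04$ | 2 | 0.420 | 0.457 |
| | 4 | 0.189 | 0.265 |
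| | 5 | 0.086 | 0.111 |
| binomial, $w=0.7$ | 2 | 0.219 | 0.305 |
| | 4 | 0.047 | 0.086 |
| | 5 | 0.021 | 0.040 |

For the MRW at $q=5$, [1, Table VIII] reports a root mean squared error of 0.106 for the pooled regression. The errors of the shard average are 0.039, 0.013 and 0.045 for $K=16$, 256 and 1024. This agrees qualitatively with the shape of $r$. Our bounds leave subpolynomial factors undetermined, so they do not predict the best $K$ at that record length.

## VII. Conclusion

For the signals and front-ends studied here, pooling is polynomially less accurate than averaging a suitable number of shards. A machine that holds the entire record gains by splitting it, and the data indicate how far to split.

Three limitations remain. First, we have not proved a matching lower bound beyond $\kappa_*$ for the MRW, or for cascades outside (B1) and (B2). Corollary 1's comparison with pooling and Theorem 3 do not need one. Second, we do not cover supercritical orders, windows that cross block boundaries, or records much longer than the integral scale. Third, the optimality of $\kappa_*$ concerns equal-shard averages and is not a minimax statement.

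## Appendix: Proofs

We use three classical inequalities for independent variables $X_k$.

- *von Bahr–Esseen* [14]: if the $X_k$ are centered and $1\le p\le2$, then $\mathbb E|\sum X_k|^p\le2\sum\mathbb E|X_k|^p$.
- *Marcinkiewicz–Zygmund* [15]: if the $X_k$ are centered, then $\mathbb E|\sum X_k|\ge c\,\mathbb E(\sum X_k^2)^{1/2}$.
- *Kolmogorov–Rogozin* [16]: with $\mathcal Q(X;x)=\sup_y\mathbb P(y\le X\le y+x)$, we have $\mathcal Q(\sum X_k;x)\le C\big(\sum(1-\mathcal Q(X_k;x))\big)^{-1/2}$.

### A. Proof of Proposition 1

The function $\zeta$ is strictly concave and $\zeta(0)=0$. Hence $\varphi$ is strictly concave, $\varphi(1)=0$, and $\varphi(t)<t-1$ for $t>1$. Since $\varphi'(1)>0$, we have $0<\gamma<1$ and $\rho>0$.

The first line of (1) is a maximum of affine functions of $\kappa$ with slopes $(t-1-\varphi(t))/t$. The maximum is positive, so it is not attained at $t=1$. It is therefore strictly increasing in $\kappa$. It can be written as

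$$\kappa-\min_{1\le t\le2}\frac{\kappa-(1-\kappa)\varphi(t)}t.\tag{3}$$

At $\kappa_*$ the numerator has minimum zero, so both lines of (1) equal $\kappa_*$. Thus $\rho<\kappa_*<\gamma\le2\rho$. Solving $(1-\kappa)\gamma>\rho$ gives the last claim. ∎

### B. A Common Layer Structure

*Tame variables.* Call $R\ge1$ *tame* if $\mathbb ER^p\le N^{o(1)}$ for every $p$, uniformly in any suppressed indices. Products and powers of tame variables are tame. So is a maximum of $N^{O(1)}$ of them, as one sees by bounding a high power of the maximum by a sum. The probability $\mathbb P(R>N^\varepsilon)$ decays faster than every power of $N$. Splitting on this event and applying Cauchy–Schwarz gives, for $X\ge0$,

$$\mathbb EX\le x,\quad x\ge N^{-C},\quad\mathbb EX^2\le N^C\quad\Longrightarrow\quad\mathbb E[RX]\le N^{o(1)}x.\tag{4}$$

*Layers.* For the cascade, let $A_l(v)=W^q/\mathbb EW^q$, where $W$ is the multiplier received by the ancestor of $v$ that spans $2^{l-1}$ blocks, $1\le l\le n$. Let $\operatorname{dist}(v,w)$ be the number of blocks in the smallest dyadic interval containing $v$ and $w$.

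For the MRW, let $\operatorname{dist}(v,w)=|v-w|$. The mean of $\omega$ cancels from the estimates, so we set it to zero. For $1\le y\le N$,

$$\ln\frac Ny=\int_1^N\Big(1-\frac yz\Big)_+\frac{dz}z+\Big(1-\frac yN\Big).$$

With $y=|u-u'|+1$, each integrand and the last term are triangular kernels, hence covariances. Cut the integral at $2S,4S,\dots,2^{n-1}S$, and add the last term to the last piece. This writes $\omega=\sum_{l=1}^n\omega_l$ with independent Gaussian layers, where $\omega_l$ has range at most $2^lS$. Let $A_l(v)=e^{q\omega_l[vS]}/\mathbb Ee^{q\omega_l[vS]}$.

Put $P_v^{k,l}=\prod_{k<i\le l}A_i(v)$ and $P_v=P_v^{0,n}$. Both models have the following properties.

- **(L1)** The fields $A_l$ are independent. The variable $A_l(v)$ has mean one, and its law does not depend on $v$. Restrictions of $A_l$ to sets at mutual distance greater than $2^l$ are independent.
- **(L2)** For each real $t$, $\mathbb E(P_v^{k,l})^t$ is within constant factors of $2^{(l-k)(t-1-\varphi(t))}$.
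- **(L3)** If $\operatorname{dist}(v,w)\le2^{k+1}$, then $P_v^{k,l}/P_w^{k,l}$ has bounded moments of every order. The maximum of all these ratios is therefore tame.

For the cascade, (L2) is an equality, and only layer $k+1$ can contribute to the ratio in (L3). For the MRW, layers $k+1,\dots,l$ have total variance $\lambda^2(l-k)\ln2+O(1)$, which gives (L2). Their increment over a lag $\tau$ has variance at most $C\tau2^{-k}$, which gives (L3).

Let $\mathcal W$ be the $\sigma$-field of the multipliers, or of the Gaussian layers. Below, $R$ denotes a tame $\mathcal W$-measurable variable that may change from line to line.

Let $I(v)$ be the shard containing $v$, and define

$$\nu_v=\frac{P_v}{\sum_{w\in I(v)}P_w},\qquad\Lambda_i=\sum_{v\in I_i}\nu_v^2,\qquad\Lambda=\sum_i\Lambda_i.$$

For a dyadic interval $I$ of $2^d$ blocks, put $\pi_v=2^{-d}P_v^{0,d}$ and $U_I=\sum_{v\in I}\pi_v$. By (L2) and (L3),

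$$\mathbb E\pi_v^t\asymp L^{-1-\varphi(t)},\qquad R^{-1}\frac{\pi_v}{U_{I(v)}}\le\nu_v\le R\frac{\pi_v}{U_{I(v)}}.\tag{5}$$

### C. Moments of the Normalizer

The next lemma is a version of classical cascade estimates [17], [18] that covers both models.

**Lemma 1.** *Under (L1) and (L2):*

*(a) $\|U_I\|_p\le1+C\sum_{k<d}2^{-k\varphi(p)/p}$ for $1<p\le2$;*

*(b) if $\varphi'(1)>0$, then $1+1/U_I$ is tame.*

*Proof.* (a) We have

$$U_I-1=\sum_{l=1}^d2^{-d}\sum_{v\in I}P_v^{l,d}(A_l(v)-1).$$

Split the $l$-th inner sum into $2^{d-l}$ dyadic cells of length $2^l$. Given the layers above $l$, the cell sums are centered. The even-numbered ones are conditionally independent, and so are the odd-numbered ones. By Minkowski's inequality and (L2), each cell sum, including the factor $2^{-d}$, has $p$-th absolute moment at most $C2^{-(d-l)(1+\varphi(p))}$. By von Bahr–Esseen, the $l$-th term has $p$-th absolute moment at most $C2^{-(d-l)\varphi(p)}$. Sum the $L^p$ norms.

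(b) Choose $p\in(1,2]$ with $\varphi(p)>0$. Then $\|U_I\|_p\le C$ and $\mathbb EU_I=1$, so the Paley–Zygmund inequality gives $\mathbb P(U_I\ge\frac12)\ge c$ for every dyadic $I$. Jensen's inequality and (L2) give

$$\mathbb EU_I^{-a}\le C_a2^{C_ad}\quad\text{for every }a>0.\tag{6}$$

Let $k=\lceil2\log_2n\rceil$. If $d\le k$, then (6) proves the claim. Otherwise, split $I$ into $2^k$ dyadic cells $I'$. Then

$$U_I\ge\Big(\min_{v\in I}P_v^{d-k,d}\Big)\,2^{-k}\sum_{I'}U_{I'}.$$

The reciprocal of the minimum is bounded by a tame variable, since each $1/P_v^{d-k,d}$ has moments of size $n^{O(1)}$. The even-numbered $U_{I'}$ are independent. By Hoeffding's inequality, the average is at least $c/8$ outside an event of probability $e^{-c'n^2}$. On that event, use Cauchy–Schwarz and (6). ∎

Together with (4) and (5), part (b) gives, for every fixed $t\ge1$ and every tame $R$,

$$\mathbb E\Big[R\sum_{v\in I_i}\nu_v^t\Big]\le N^{o(1)}L^{-\varphi(t)}.\tag{7}$$

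### D. Counting Large Weights

**Lemma 2.** *(a) Let $L=N^{\beta+o(1)}$, and consider a run of $K'=N^{\alpha+o(1)}$ consecutive shards with $0\le\alpha<\beta\gamma$. Put*

$$f(t)=\alpha-\beta\varphi(t),\qquad\sigma=\min_{1\le t\le2}f(t)/t<0.$$

*For every $\varepsilon>0$ there are $b>0$ and $\theta$, with $\theta+b/2\ge\sigma-\varepsilon$, such that whp at least $N^b$ blocks of the run have $\nu_v\ge N^\theta$. Also, whp*

$$N^{2\sigma-2\varepsilon}\le\sum_{i\in\mathrm{run}}\Lambda_i\le N^{2\sigma+\varepsilon}.$$

*These statements are uniform in the position of the run.*

*(b) If $K=N^{\kappa+o(1)}$ with $\kappa_*<\kappa<1$, then for every $\varepsilon>0$, whp $\Lambda\ge N^{\kappa-(1-\kappa)\gamma-\varepsilon}$.*

*Proof.* (a) Let $t_0$ minimize $f(t)/t$. The function $tf'(t)-f(t)$ is strictly increasing and is negative at $t=1$. Hence $t_0>1$, the function is negative on $[1,t_0)$, and it vanishes at $t_0$ if $t_0<2$. In particular $f'(t_0)\le\sigma<0$, so $\varphi'>0$ on $[1,t_0]$.

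Fix $t\in(1,t_0)$, and let $Z=\sum_{v\in\mathrm{run}}\pi_v^t$. By (5), $\mathbb EZ=N^{f(t)+o(1)}$.

*Step 1: $Z\ge N^{f(t)-\delta}$ whp, for every $\delta>0$.* The fields $A_l^t/\mathbb EA_l^t$ satisfy (L1) and (L2), with $\varphi(p)$ replaced by $\varphi(pt)-p\varphi(t)$. The ratio $Z/\mathbb EZ$ is the average of the $K'$ corresponding normalizers.

If $\alpha=0$, then $t\varphi'(t)-\varphi(t)>0$, and Lemma 1(b) applied to one shard suffices. If $\alpha>0$, choose $p\in(1,2]$ with $pt<t_0$. Apply von Bahr–Esseen to the even and the odd shards, and use Lemma 1(a):

$$\mathbb E|Z/\mathbb EZ-1|^p\le N^{o(1)}\max\{N^{\alpha(1-p)},N^{f(pt)-pf(t)}\}\to0.$$

*Step 2: exceptional blocks.* Fix $\delta>0$. Call $v$ exceptional if $\pi_v\notin[N^{f'(t)-\delta},N^{f'(t)+\delta}]$ or $U_{I(v)}>N^\delta$. We claim that exceptional blocks contribute at most $N^{f(t)-c}$ to $\mathbb EZ$, for some $c>0$.

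For the first condition, Markov's inequality and (5) at $t\pm a$ give the exponents $f(t\pm a)\mp af'(t)-a\delta$. These are below $f(t)$ for small $a>0$.

For the second condition, choose $a\in(0,1)$ with $\varphi(t+a)\ge\varphi(t)$. It suffices to show that

$$\mathbb E[\pi_v^tU_{I(v)}^a]\le N^{o(1)}\,\mathbb E\pi_v^t.\tag{8}$$

Partition $I(v)$ into $B_0=\{w:\operatorname{dist}(v,w)\le2\}$ and $B_l=\{w:2^l<\operatorname{dist}(v,w)\le2^{l+1}\}$ for $1\le l<d$. Put $V_l=\sum_{w\in B_l}P_w^{0,l}$. By (L3) and subadditivity,

$$U_{I(v)}^a\le R\sum_l(2^{-d}P_v^{l,d}V_l)^a.$$

The variables $V_l$, $P_v^{0,l}$ and $P_v^{l,d}$ are independent, and $\mathbb EV_l^a\le C2^{la}$ by Jensen's inequality. Thus (L2) gives

$$\mathbb E\big[\pi_v^t(2^{-d}P_v^{l,d}V_l)^a\big]\le C\,2^{-(d-l)(\varphi(t+a)-\varphi(t))}\,\mathbb E\pi_v^t\le C\,\mathbb E\pi_v^t.$$

Summing over $l$ and using (4) proves (8).

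*Step 3: counting.* By Steps 1 and 2, whp the other blocks contribute at least $\frac12N^{f(t)-\delta}$ to $Z$. Each contributes at most $N^{t(f'(t)+\delta)}$, so there are at least $N^b$ of them, where $b=f(t)-tf'(t)-4\delta$. By (5), whp they all have $\nu_v\ge N^\theta$, where $\theta=f'(t)-3\delta$.

As $t\uparrow t_0$, the quantity $f'(t)+\frac12(f(t)-tf'(t))$ tends to $\sigma$, both when $t_0<2$ and when $t_0=2$. Choose $t$ close to $t_0$, and then $\delta$ small. This proves the count and the lower bound on $\sum\Lambda_i$. The upper bound follows from $\sum\nu_v^2\le(\sum\nu_v^{t_0})^{2/t_0}$, (7) and Markov's inequality.

(b) Take $\beta=1-\kappa$ and $\alpha=\beta\gamma-\delta<\kappa$, with $\delta$ small. Then $\sigma\ge-\delta$. Group the shards into $N^{\kappa-\alpha+o(1)}$ runs. By (a), each run contributes at least $N^{-3\delta}$ to $\Lambda$, with probability tending to one uniformly. By Markov's inequality, whp at least half of the runs do so. Hence whp $\Lambda\ge N^{\kappa-\beta\gamma-2\delta-o(1)}$. ∎

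### E. Decomposition of the Error

Let $h(z)=z-1-\ln z\ge0$.

**Lemma 3.** *Let $\xi_v>0$ be independent, with mean one, $\mathbb E\xi_v^2\le C_0$ and $\mathbb E\ln^2\xi_v\le C_0$. For a probability vector $(p_v)$, put $Z=\sum p_v\xi_v$ and $Q=\sum p_v^2$. Then*

$$\mathbb Eh(Z)+\mathbb E\ln^2Z\le CC_0^2Q$$

*with an absolute constant $C$. If the $\xi_v$ have a fixed common law, then $\mathbb Eh(Z)=(\frac12\operatorname{Var}\xi_v+o(1))Q$ as $Q\to0$.*

*Proof.* On $\{Z\ge\frac12\}$, both $h(Z)$ and $\ln^2Z$ are at most $4(Z-1)^2$. The complement has probability at most $4C_0Q$. On the complement, concavity of the logarithm gives

$$h(Z)\le-\ln Z\le-\sum p_v\ln\xi_v\le\sqrt{C_0}+|V|,$$

where $V$ is centered and $\mathbb EV^2\le C_0Q$. This proves the first claim.

For a common law, the variables $(Z-1)^2/Q$ are uniformly integrable. Indeed, after truncating and centering $\xi_v$, the bounded part of $Z-1$ has fourth moment $O(Q^2)$, and the rest has variance an arbitrarily small multiple of $Q$. Hence $\mathbb P(Z<\frac12)=o(Q)$, and the display gives $\mathbb E[h(Z);Z<\frac12]=o(Q)$. Now use $h(z)/(z-1)^2\to\frac12$ as $z\to1$. ∎

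Define

$$\bar X_{vj}=\frac{\mathbb E[X_{vj}\mid\mathcal W]}{\mathbb EX_{vj}},\qquad\xi_{vj}=\frac{X_{vj}}{\mathbb E[X_{vj}\mid\mathcal W]},\qquad\bar M_{ij}=\sum_{v\in I_i}\bar X_{vj}.$$

For $v\in I_i$ put $\nu_{vj}=\bar X_{vj}/\bar M_{ij}$, and let $Z_{ij}=\sum_{v\in I_i}\nu_{vj}\xi_{vj}$. Since $\sum_j a_j=0$,

$$(K\ln2)(\hat\zeta_K-\zeta_\Phi)=\mathcal E_0+\mathcal E_1,\qquad\mathcal E_0=\sum_{i,j}a_j\ln\bar M_{ij},\qquad\mathcal E_1=\sum_{i,j}a_j\ln Z_{ij}.\tag{9}$$

Given $\mathcal W$, the vectors $(\xi_{vj})_j$ are independent over $v$.

For the cascade, $\bar X_{vj}=P_v$. Hence $\mathcal E_0=0$, $\nu_{vj}=\nu_v$, and $(\xi_{vj})_j$ has the law of $(\xi_j)_j$.

For the MRW, let $G_v=(\omega[vS+k]-\omega[vS])_{0\le k<S}$. Its covariance does not depend on $v$ or $N$, so $e^{C\max_v\|G_v\|}$ is tame. With componentwise products, $X_{vj}=e^{q\omega[vS]}F_j(e^{G_v}Y_v)$. Comparing Gaussian densities coordinate by coordinate gives

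$$\|z-z'\|_\infty\le\delta\quad\Longrightarrow\quad\operatorname{law}(e^{z'}Y)\le e^{2S\delta}\operatorname{law}(e^\delta e^zY).\tag{10}$$

By homogeneity, $z\mapsto\ln\mathbb EF_j(e^zY)$ is therefore Lipschitz. So $\bar X_{vj}=P_vg_j(G_v)$ with $\ln g_j$ Lipschitz. The function $g_j$ does not depend on $v$ or $N$, because $\operatorname{Cov}(G_v,\omega[vS])$ does not. Using (10) once more for the conditional moments, we obtain in both models

$$R^{-1}\nu_v\le\nu_{vj}\le R\nu_v,\qquad\mathbb E[\xi_{vj}^2+\ln^2\xi_{vj}\mid\mathcal W]\le R.\tag{11}$$

### F. Proof of Theorem 1

*The term $\mathcal E_1$.* Write $\ln Z_{ij}=(Z_{ij}-1)-h(Z_{ij})$. Conditional independence, Lemma 3 and (11) give

$$\mathbb E[|\mathcal E_1|\mid\mathcal W]\le R(\sqrt\Lambda+\Lambda).$$

We have $\sqrt\Lambda\le(\sum_v\nu_v^t)^{1/t}$ and $\Lambda\le\sum_v\nu_v^t$. Jensen's inequality and (7) yield $\mathbb E|\mathcal E_1|\le N^{o(1)}(\Gamma_t^{1/t}+\Gamma_t)$.

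*The term $\mathcal E_0$ for the MRW.* Here the shards are dependent. We use a covariance argument in the manner of Stein's method. Fix $j$, and put

$$T_i=\sum_{v\in I_i}P_v,\qquad D=\sum_i\ln\frac{\bar M_{ij}}{T_i},\qquad H_i=\int_0^1\frac{d\vartheta}{(1-\vartheta)T_i+\vartheta\bar M_{ij}}.$$

Since $\mathcal E_0$ is a fixed linear combination of these variables $D$, it suffices to bound $\mathbb E|D|$. Writing $i(v)$ for the shard index of $v$, we have

$$D=\sum_vP_v(g_j(G_v)-1)H_{i(v)}.$$

Let $\omega^v$ be $\omega$ minus its linear regression on $G_v$. Under the probability measure with density $P_v$, the field $\omega$ is Gaussian with unchanged covariance. Under that measure, $\omega^v$ is thus independent of $G_v$, and $g_j(G_v)-1$ has mean zero.

Let $\psi(x)=\max(-1,\min(1,x/\chi))$ with $\chi>0$. A superscript $v$ denotes evaluation at $\omega^v$. The independence just noted gives

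$$\mathbb E[D\psi(D)]=\sum_v\mathbb E\Big[P_v(g_j(G_v)-1)\big(H_{i(v)}\psi(D)-H_{i(v)}^v\psi(D^v)\big)\Big].\tag{12}$$

For a sample $u$ in block $w$, the logarithmic covariance satisfies $\|\operatorname{Cov}(\omega[u],G_v)\|\le C/(1+|v-w|)$. Hence

$$|\omega^v[u]-\omega[u]|\le\frac{C\|G_v\|}{1+|v-w|}.$$

Replacing $\omega$ by $\omega^v$ therefore multiplies $P_w$ and $P_wg_j(G_w)$ by factors in $[1/R,R]$ that differ from one by at most $R/(1+|v-w|)$.

Consequently, each denominator in $H_i$ is multiplied by a factor in $[1/R,R]$ that differs from one by at most $R\sum_{w\in I_i}\nu_w/(1+|v-w|)$. Put $y_v=\sum_w\nu_w/(1+|v-w|)$, with the sum over the whole record. Then

$$H_{i(v)}\le\frac R{T_{i(v)}},\qquad|H_{i(v)}^v-H_{i(v)}|\le\frac{Ry_v}{T_{i(v)}},\qquad|D^v-D|\le Ry_v.$$

Substitute these bounds into (12). Since $y_v\le C\ln N$ and $\min(1,x)\le x^{t-1}$,

$$\mathbb E[D\psi(D)]\le\mathbb E\Big[R\sum_v\nu_v\big(y_v+\min(1,y_v/\chi)\big)\Big]\le(1+\chi^{1-t})\,\mathbb E\Big[R\sum_v\nu_vy_v^{t-1}\Big].$$

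Hölder's inequality and Young's convolution inequality give

$$\sum_v\nu_vy_v^{t-1}\le\|\nu\|_t\|y\|_t^{t-1}\le C\ln N\sum_v\nu_v^t.$$

Finally, $|D|\le\chi+D\psi(D)$. By (7),

$$\mathbb E|D|\le\chi+N^{o(1)}(1+\chi^{1-t})\Gamma_t.$$

Taking $\chi=\Gamma_t^{1/t}$ completes the proof of (2).

For $\kappa\le\kappa_*$, choose $t$ to attain the minimum in (3). Then $\Gamma_t\le N^{o(1)}$, and the first term in (2) dominates. For $\kappa\ge\kappa_*$, choose $t$ with $\varphi(t)=\gamma$. Then $\Gamma_t\ge N^{-o(1)}$, and the second term dominates. These choices give the exponent $r(\kappa)$. ∎

### G. Proof of Theorem 2

The upper bounds follow from Theorem 1 and Markov's inequality. We prove the lower bounds.

*(a)* Apply Lemma 2(a) with $\beta=1-\kappa$. If $\kappa<\kappa_*$, use the run of all shards, so that $r(\kappa)=\kappa-\sigma$. If $\kappa=\kappa_*$, use a run with $\alpha$ slightly below $\kappa_*$, so that $\sigma<0$ is arbitrarily close to zero. By (9), it suffices to show that whp $|\mathcal E_0+\mathcal E_1|>N^{\sigma-2\varepsilon}$, for $0<\varepsilon<|\sigma|/4$.

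Condition on $\mathcal W$ and on the $Y_v$ outside the run. Then

$$\mathcal E_0+\mathcal E_1=\text{const}+\sum_{v\in\mathrm{run}}\eta_v-\sum_{i\in\mathrm{run}}\sum_ja_jh(Z_{ij}),\qquad\eta_v=\sum_ja_j\nu_{vj}(\xi_{vj}-1),$$

and the $\eta_v$ are independent. By Lemmas 2 and 3, the double sum is whp at most $N^{2\sigma+2\varepsilon}\le N^{\sigma-2\varepsilon}$ in absolute value.

We next check that, conditionally,

$$\mathcal Q(\eta_v;\nu_v/R)\le1-1/R.\tag{13}$$

For the cascade, $\eta_v/\nu_v$ has the fixed nondegenerate law of $\sum_j a_j\xi_j$, so (13) holds.

For the MRW, $\eta_v=\text{const}+\sum_jc_jF_j(e^{G_v}Y_v)$ for a vector $c$ with $\|c\|\ge\nu_v/R$. Assumption 1 and compactness of the unit sphere give an $x_0>0$ such that

$$\mathcal Q\Big(\sum_jc_jF_j(Y);x_0\|c\|\Big)\le1-x_0\quad\text{for all }c\ne0.$$

Put $z=\|G_v\|_\infty$. By (10), the conditional law of $e^{G_v}Y_v$ dominates $e^{-2Sz}$ times the law of $e^{-z}Y$. Homogeneity of the $F_j$ now gives (13).

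Work on the event of Lemma 2(a), intersected with $\{R\le N^\delta\}$. At least $N^b$ summands satisfy $\mathcal Q(\eta_v;N^{\theta-\delta})\le1-N^{-\delta}$. Apply Kolmogorov–Rogozin at length $N^{\theta-\delta}$, and cover a longer interval by intervals of that length:

$$\mathcal Q\Big(\sum_v\eta_v;4N^{\sigma-2\varepsilon}\Big)\le C\big(1+N^{\sigma-2\varepsilon-\theta+\delta}\big)N^{(\delta-b)/2}\le C\big(N^{(\delta-b)/2}+N^{3\delta/2-\varepsilon}\big).$$

This tends to zero for small $\delta$, which proves (a).

*(b)* For the cascade, $\mathcal E_0=0$, and the constant in Lemma 3 is deterministic. Hence $\operatorname{Var}(\mathcal E_1\mid\mathcal W)\le C\Lambda$, and $\mathbb E[\mathcal E_1\mid\mathcal W]=\sum_ib_i$, where

$$b_i=-\sum_ja_j\,\mathbb E[h(Z_{ij})\mid\mathcal W].$$

By Lemma 2(b), $\Lambda\to\infty$ in probability, so $\sqrt\Lambda=o_P(\Lambda)$. It suffices to prove that whp $|\sum_i b_i|\ge c\Lambda$. Then (9) and Lemma 2(b) give the exponent $(1-\kappa)\gamma$.

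Under (B1), $\gamma=\varphi(2)$, and there is a $t>2$ with $\varphi(t)>\gamma$. A shard with $\Lambda_i>\delta$ contains a weight $\nu_v>\delta$. The number of such shards is at most $\delta^{-t}\sum_v\nu_v^t$, which is $o_P(\Lambda)$ by (7) and Lemma 2(b). Each of them has $|b_i|\le C$ and $\Lambda_i\le1$. Apply the second part of Lemma 3 to the other shards, and let $\delta\to0$:

$$\sum_ib_i=-\Big(\frac12\sum_ja_j\operatorname{Var}\xi_j+o_P(1)\Big)\Lambda.$$

Under (B2), fix a shard, drop its index from $Z_{ij}$, and condition on $\mathcal W$. Then $\mathbb E[Z_j\mid Z_{j+1}]=Z_{j+1}$, so $\mathbb E\ln(Z_{j+1}/Z_j)=\mathbb Eh(Z_j/Z_{j+1})$. Summation by parts gives

$$b_i=\sum_{j<J}\Big(\sum_{k>j}a_k\Big)\mathbb Eh(Z_j/Z_{j+1}).$$

The tail sums of the least-squares weights are positive. By Assumption 1, there is a $j$ with $\mathbb E|\xi_j-\xi_{j+1}|>0$. For this $j$, use $h(z)\ge(z-1)^2/(2\max(1,z)^2)$ and Cauchy–Schwarz:

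$$\mathbb Eh(Z_j/Z_{j+1})\ge\frac{(\mathbb E|Z_j-Z_{j+1}|)^2}{2\,\mathbb E\max(Z_j,Z_{j+1})^2}.$$

The denominator is bounded. By Marcinkiewicz–Zygmund and Jensen's inequality, the numerator is at least $c\Lambda_i(\mathbb E|\xi_j-\xi_{j+1}|)^2$. Thus $b_i\ge c\Lambda_i$. ∎

### H. Proof of Theorem 3

Fix a small $\varepsilon>0$ and dyadic numbers $K_\pm=N^{\kappa_*\pm\varepsilon+o(1)}$. We have

$$\hat\Lambda_K=\sum_i\sum_{v\in I_i}\frac{\nu_{v1}^2\xi_{v1}^2}{Z_{i1}^2}.$$

At $K_-$, (7) gives $\mathbb E[R\Lambda]\le N^{o(1)}K_-L^{-\gamma}\to0$. By Chebyshev's inequality and (11), the conditional probability that some $Z_{i1}<\frac12$ is at most $R\Lambda$. Outside this event, $\hat\Lambda_{K_-}\le4\sum_v\nu_{v1}^2\xi_{v1}^2$, and this bound has conditional mean at most $R\Lambda$. Hence $\hat\Lambda_{K_-}\to0$ in probability.

At $K_+$, Cauchy–Schwarz gives

$$\mathbb E[\xi_{v1}^2/Z_{i1}^2\mid\mathcal W]\ge\frac1{\mathbb E[Z_{i1}^2\mid\mathcal W]}\ge\frac1R.$$

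So $\mathbb E[\hat\Lambda_{K_+}\mid\mathcal W]\ge\Lambda/R$, which tends to infinity in probability by Lemma 2(b). The contributions of the shards are conditionally independent and lie in $[0,1]$. The conditional variance is therefore at most the conditional mean, and whp $\hat\Lambda_{K_+}>1$.

By monotonicity, whp $K_-\le\hat K<K_+$. For each dyadic $K$ in this range, (2) with $\varphi(t)=\gamma$ gives

$$\mathbb E|\hat\zeta_K-\zeta_\Phi|\le N^{-\kappa_*+3\varepsilon+o(1)}.$$

There are $O(\ln N)$ such values of $K$. Markov's inequality and a union bound finish the proof, since $\varepsilon$ is arbitrary. ∎

### I. MFDFA Satisfies Assumption 1 for the MRW

Detrending of order $m\ge1$ removes the offset of the profile and the effect of subtracting the global mean. The squared fluctuation on a segment of length $s$ is thus a positive semidefinite quadratic form $Q_s$ in the samples of that segment, of rank $s-m-1$. The function $F_j$ is a sum of terms $Q_{s_j}^{q/2}$. For Gaussian $Y$, the moment conditions follow from $2q>-(s_1-m-1)$.

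Suppose that a nontrivial linear combination of the $F_j$ is almost surely constant. Let $s$ be the largest scale with a nonzero coefficient, and vary the samples of one segment of length $s$. Each smaller segment lies within one half of it. Therefore $Q_s^{q/2}(y',y'')$ is almost everywhere a function of the first half $y'$ plus a function of the second half $y''$. For almost all arguments,

$$Q_s^{q/2}(y',y'')+Q_s^{q/2}(z',z'')=Q_s^{q/2}(y',z'')+Q_s^{q/2}(z',y'').$$

Let $y',y''$ tend to the all-ones vector and $z',z''$ to zero. The profiles on the left become linear, so the left side tends to $0$ if $q>0$ and to $\infty$ if $q<0$. The profiles on the right have a kink. Since $s/2\ge m+1$, they are not polynomials of degree at most $m$, so the right side has a finite positive limit. This contradiction proves that the covariance matrix is nonsingular. ∎
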